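# A Short Proof of the Dual Principal Component Pursuit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of recovering a normal vector to a subspace, in the presence of outliers, by ℓ₁ minimization on the sphere. The main theorem of Tsakiris and Vidal states that every global minimizer is such a normal when the data are sufficiently well distributed. We prove it with one application of the mean value theorem and one comparison of objective values. The proof uses no optimality conditions, no general position assumption and no circumradii. It also lowers the constant 2 in the hypothesis to √2, which is best possible. The same estimate proves the companion theorem on the sequence of linear programs, with an explicit bound on the number of steps.

## 1. Introduction

Principal Component Analysis fits a subspace to data by least squares, and a few outliers are enough to spoil the fit. *Dual Principal Component Pursuit* (DPCP), introduced by Tsakiris and Vidal [7], looks instead for a hyperplane that contains the inliers, by minimizing the sum of the distances from the data to the hyperplane. Their main result [7, Theorem 2] guarantees that this succeeds for subspaces of any dimension, provided that inliers and outliers are spread evenly enough. A companion result [7, Theorem 4] gives a similar guarantee for a sequence of linear programs.

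Existing proofs of such guarantees [8, 9] go through the critical points of the objective. These are awkward to handle, because the objective is not differentiable at a vector orthogonal to a data point. Each such data point contributes an unknown multiplier to the optimality condition, and the multipliers must be counted and bounded.

In this paper we avoid critical points. The key observation is that the parameter used in [7] to measure the uniformity of the outliers is a *Lipschitz constant* for their contribution to the objective on the sphere. Moving a vector to the nearest unit normal of the subspace therefore saves more on the inliers than it can cost on the outliers. The complete proof of the main theorem consists of Section 4.1 and the proof of Theorem 1. The remaining results are complements to it.

## 2. Problem Formulation

We fix the data model in Section 2.1 and state the guarantees to be proved in Section 2.2.

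### 2.1. Data Model

Let $\mathcal V\subset\mathbb R^D$ be a subspace of dimension $1\le d<D$. The inliers $\mathcal X=[x_1,\dots,x_N]$ are unit vectors of $\mathcal V$, and the outliers $\mathcal O=[o_1,\dots,o_M]$ are unit vectors of $\mathbb R^D$. Put $\tilde{\mathcal X}=[\mathcal X\ \mathcal O]$ and $\gamma=M/N$. Unlike [7], we do not assume general position. We write $\|\cdot\|$ for the Euclidean norm and $\hat z=z/\|z\|$, and we set $\operatorname{Sign}(0)=0$.

Let $c_D$ be the mean absolute value of a coordinate on the sphere $\mathbb S^{D-1}$. The uniformity parameters of [7] are

$$\epsilon_{\mathcal O}=\sup_{b\in\mathbb S^{D-1}}\|o_b-c_Db\|,\qquad o_b=\frac1M\sum_{j=1}^M\operatorname{Sign}(b^\top o_j)\,o_j,\tag{1}$$

$$\epsilon_{\mathcal X}=\sup_{v\in\mathbb S^{D-1}\cap\mathcal V}\|\chi_v-c_dv\|,\qquad \chi_v=\frac1N\sum_{j=1}^N\operatorname{Sign}(v^\top x_j)\,x_j.\tag{2}$$

We abbreviate

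$$a=N(c_d-\epsilon_{\mathcal X}),\qquad A=N(c_d+\epsilon_{\mathcal X}),\qquad e=M\epsilon_{\mathcal O},\qquad C=Mc_D.$$

### 2.2. Computational Formulation

With $J(z)=\|\tilde{\mathcal X}^\top z\|_1$, the DPCP problem is

$$\min_b\ J(b)\quad\text{s.t.}\quad\|b\|=1.\tag{3}$$

The hypothesis of [7, Theorem 2] is that

$$\gamma<\min\left\{\frac{c_d-\epsilon_{\mathcal X}}{2\epsilon_{\mathcal O}},\ \frac{c_d-\epsilon_{\mathcal X}-(\mathcal R_{\mathcal O,K_1}+\mathcal R_{\mathcal X,K_2})/N}{\epsilon_{\mathcal O}}\right\}\tag{4}$$

for all positive integers with $K_1+K_2\le D-1$ and $K_2\le d-1$. Here $\mathcal R_{Y,K}$ is the largest circumradius of a polytope $\operatorname{Conv}(\pm y_{j_1}\pm\dots\pm y_{j_K})$ formed from $K$ distinct columns of $Y$. We will need only the first bound in (4), which reads $2e<a$.

**Problem 1** ([7, Theorem 2]). *Show that under (4) every global solution of (3) is orthogonal to the inliers.*

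The algorithm of [7] starts from $n_0\neq0$ and solves the linear programs

$$n_{k+1}\in\operatorname*{argmin}_{b^\top\hat n_k=1}J(b).\tag{5}$$

Each program is feasible and bounded below, so it has a minimizer. We allow any choice of minimizer.

**Problem 2** ([7, Theorem 4]). *Suppose that (4) holds and that the angle $\phi_0$ of $n_0$ from $\mathcal V$ satisfies*

$$\cos\phi_0<\frac{c_d-\epsilon_{\mathcal X}-2\gamma\epsilon_{\mathcal O}}{c_d+\epsilon_{\mathcal X}}=\frac{a-2e}{A}.\tag{6}$$

*Show that all but finitely many $\hat n_k$ are orthogonal to the inliers.*

## 3. Related Work

We review what is known about problem (3) in Section 3.1 and about recursion (5) in Section 3.2.

### 3.1. Global Optimality

The paper [7] omits its proofs. Its journal version [8, footnote 1] reports that an inaccuracy in the original proof left the statement of the main theorem incomplete, and gives a revised statement as its Theorem 11. Our Theorem 1 shows that the statement in [7] is true as printed.

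The simplest earlier analysis that we know is that of Zhu et al. [9]. Define

$$c_{\mathcal X,\min}=\frac1N\min_{v\in\mathbb S^{D-1}\cap\mathcal V}\|\mathcal X^\top v\|_1,\qquad \eta_{\mathcal O}=\sup_{b\in\mathbb S^{D-1}}\|(I-bb^\top)o_b\|,$$

and let $\Delta_{\mathcal O}$ be the maximum minus the minimum of $\frac1M\|\mathcal O^\top b\|_1$ on the sphere. For data in general position, [9, Theorem 1] shows that global solutions are normal to $\mathcal V$ if

$$M\sqrt{(\eta_{\mathcal O}+D/M)^2+\Delta_{\mathcal O}^2}<Nc_{\mathcal X,\min}.\tag{7}$$

That argument has four steps:

1. Write the subdifferential optimality condition on the sphere.
2. Use general position to bound the contribution of the outliers orthogonal to a critical point.
3. Deduce that every critical point is either normal to $\mathcal V$ or close to $\mathcal V$.
4. Exclude the second case for a global solution by comparing objective values.

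Our proof replaces the first three steps by the mean value theorem. It also reaches Problem 1, whereas inserting the evident bounds $\eta_{\mathcal O}\le\epsilon_{\mathcal O}$, $\Delta_{\mathcal O}\le2\epsilon_{\mathcal O}$ and $Nc_{\mathcal X,\min}\ge a$ in (7) gives the condition $\sqrt{(e+D)^2+4e^2}<a$, which is more demanding than (4). Proposition 1 shows that our method recovers (7) as well.

Several of our ingredients are familiar. The decomposition of a vector along $\mathcal V$ and $\mathcal V^\perp$, and the treatment of the inlier term, are those of [8, 9]. Lerman and Zhang [3] and Maunu, Zhang and Lerman [5] weigh inliers against outliers by differentiating along geodesics of the Grassmannian. Li et al. [4, Section 7.1] prove linear growth of the DPCP objective away from its solutions under different hypotheses.

### 3.2. The Linear Programming Recursion

Recursion (5) goes back to Späth and Watson [6], who showed that it reaches a critical point in finitely many steps. The proof given in [8] assumes that each selected minimizer is orthogonal to $D-1$ linearly independent data points. Zhu et al. [9] refine the analysis, and in particular give conditions under which one linear program suffices.

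Our proof shows that the squared objective drops by a fixed amount at each step that fails to produce a normal. This is a standard route to finite termination [1], used recently by Chen, Pan and Qi [2] for a proximal method for (3). No result cited in this section is used in our proofs.

## 4. Theoretical Analysis

We estimate the two terms of the objective in Section 4.1. We then solve Problem 1 in Section 4.2 and Problem 2 in Section 4.3.

### 4.1. A Lipschitz Perspective

For a unit vector $v\in\mathcal V$ we have $\|\mathcal X^\top v\|_1=Nv^\top\chi_v=Nc_d+Nv^\top(\chi_v-c_dv)$. Hence (2) gives

$$a\le\|\mathcal X^\top v\|_1\le A.\tag{8}$$

From the outlier term we subtract the value it would have for perfectly uniform outliers:

$$h(z):=\|\mathcal O^\top z\|_1-C\|z\|,\qquad\text{so that}\qquad J(z)=\|\mathcal X^\top z\|_1+h(z)+C\|z\|.\tag{9}$$

**Lemma 1.** *For all $z,z'\in\mathbb R^D$, we have $|h(z')-h(z)|\le e\,\|z'-z\|$.*

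*Proof.* Let $w=z'-z\ne0$ and $z_t=z+tw$ for $t\in[0,1]$. Each affine function $t\mapsto o_j^\top z_t$ vanishes identically or at most once, and $z_t=0$ at most once. So, apart from finitely many $t$, the continuous function $h(z_t)$ has derivative

$$\sum_{j=1}^M\operatorname{Sign}(o_j^\top z_t)\,o_j^\top w-C\,\hat z_t^\top w=M\,(o_{\hat z_t}-c_D\hat z_t)^\top w.$$

By (1), this is at most $e\|w\|$ in absolute value. Apply the mean value theorem between consecutive exceptional points and add. ∎

### 4.2. The Non-Convex Problem

In the continuous model of [7, Theorem 1], the outlier term is constant on the sphere, so a unit normal does better than any unit vector that is not normal. Lemma 1 carries this reasoning over to finite data.

Every unit vector $b$ can be written as

$$b=\cos\phi\;v+\sin\phi\;q,\qquad v\in\mathcal V,\quad q\in\mathcal V^\perp,\quad\|v\|=\|q\|=1,\tag{10}$$

where $\phi\in[0,\pi/2]$ is its angle from $\mathcal V$. If a coefficient vanishes, the corresponding unit vector is chosen arbitrarily.

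**Theorem 1.** *For every unit vector $b$, written as in (10),*

$$J(b)-J(q)\ \ge\ (a-\sqrt2\,e)\cos\phi.$$

*Consequently, every global solution of (3) is orthogonal to $\mathcal V$ as soon as*

$$\sqrt2\,\gamma\,\epsilon_{\mathcal O}<c_d-\epsilon_{\mathcal X},\tag{11}$$

*and in particular under (4).*

*Proof.* We have $\mathcal X^\top q=0$ and

$$\|b-q\|^2=2-2\sin\phi\le2-2\sin^2\phi=2\cos^2\phi.$$

By (8), (9) and Lemma 1,

$$J(b)-J(q)=\cos\phi\,\|\mathcal X^\top v\|_1+h(b)-h(q)\ \ge\ a\cos\phi-\sqrt2\,e\cos\phi.$$

Condition (11) says that $a>\sqrt2\,e$. Under it, $J(b)>J(q)$ unless $\cos\phi=0$. ∎

This solves Problem 1. The circumradii are not needed because a segment meets only finitely many kinks of the objective, and these do not affect the mean value estimate.

Making the same comparison along the great circle gives the theorem of [9], without the term $D/M$ and without general position.

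**Proposition 1.** *If $M\sqrt{\eta_{\mathcal O}^2+\Delta_{\mathcal O}^2}<Nc_{\mathcal X,\min}$, then every global solution of (3) is orthogonal to $\mathcal V$.*

*Proof.* Suppose that a global solution $b$ has $\theta:=\pi/2-\phi>0$. The arc $b_s=\sin s\,v+\cos s\,q$, $0\le s\le\theta$, joins $q$ to $b$. Apart from finitely many $s$, the function $\|\mathcal O^\top b_s\|_1$ has derivative $M\,o_{b_s}^\top\dot b_s$. Since $\dot b_s$ is a unit vector orthogonal to $b_s$, this is at most $M\eta_{\mathcal O}$ in absolute value. Thus $J(b)\le J(q)$ implies

$$Nc_{\mathcal X,\min}\sin\theta\le\|\mathcal O^\top q\|_1-\|\mathcal O^\top b\|_1\le M\min\{\eta_{\mathcal O}\theta,\ \Delta_{\mathcal O}\}.$$

As $\sin\theta\ge\theta\cos\theta$, we obtain $Nc_{\mathcal X,\min}\cos\theta\le M\eta_{\mathcal O}$ and $Nc_{\mathcal X,\min}\sin\theta\le M\Delta_{\mathcal O}$. Squaring and adding contradicts the hypothesis. ∎

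### 4.3. The Sequence of Linear Programs

We now turn to recursion (5). Put

$$J_k=J(\hat n_k),\qquad r=A\cos\phi_0+e,\qquad\delta=(a-e)^2-r^2.$$

Condition (6) says exactly that $r<a-e$, so it implies $a>e$ and $\delta>0$.

**Theorem 2.** *If (6) holds, then $\hat n_k$ is orthogonal to $\mathcal V$ for every $k>J_0^2/\delta$.*

*Proof.* Fix $k\ge 0$ and write $u=\hat n_k$, $b=n_{k+1}$ and $\lambda=J(b)$. Since $u$ is feasible in (5) and $\|b\|\ge u^\top b=1$,

$$J_{k+1}=\lambda/\|b\|\le\lambda\le J_k.\tag{12}$$

Lemma 1 and $h(0)=0$ give $|h|\le e$ on the sphere. Together with (8) and (9), this yields $C-e\le J_{k+1}\le J_0\le C+r$. As $e\le r$,

$$|J_{k+1}-C|\le r.\tag{13}$$

Next, $J(z)\ge\lambda\,u^\top z$ for every $z$. This is trivial if $u^\top z\le0$, and otherwise holds because $z/(u^\top z)$ is feasible in (5). Taking $z=b-tw$ gives

$$J(b)-J(b-tw)\le t\lambda\,u^\top w\qquad(t>0,\ w\in\mathbb R^D).\tag{14}$$

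Suppose that $b\notin\mathcal V^\perp$. Write its projection onto $\mathcal V$ as $\beta v$, with $\beta>0$ and $\|v\|=1$. For $0<t<\beta$, passing from $b$ to $b-tv$ lowers the inlier term by $t\|\mathcal X^\top v\|_1\ge ta$ and changes $h$ by at most $te$. Therefore

$$J(b)-J(b-tv)\ge t(a-e)+C\big(\|b\|-\|b-tv\|\big).$$

Combine this with (14), divide by $t$ and let $t\downarrow0$:

$$0<a-e\le(\lambda u-C\hat b)^\top v.\tag{15}$$

We draw two conclusions. First, $u\notin\mathcal V^\perp$, since otherwise the right side of (15) would equal $-C\beta/\|b\|<0$. Second, Cauchy–Schwarz, the identity $\lambda u^\top\hat b=J_{k+1}$, (12) and (13) give

$$\begin{aligned}(a-e)^2\le\|\lambda u-C\hat b\|^2&=\lambda^2-2CJ_{k+1}+C^2\\&=\lambda^2-J_{k+1}^2+(J_{k+1}-C)^2\\&\le J_k^2-J_{k+1}^2+r^2.\end{aligned}$$

So whenever $\hat n_{k+1}\notin\mathcal V^\perp$, we have both $\hat n_k\notin\mathcal V^\perp$ and $J_k^2-J_{k+1}^2\ge\delta$. If $\hat n_K\notin\mathcal V^\perp$, this applies in turn to $k=K-1,\dots,0$, and summing gives $K\delta\le J_0^2$. ∎

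This solves Problem 2. It also interprets the threshold angle of [7]: condition (6) is what makes the guaranteed decrease $\delta$ positive.

Inequality (14) also shows that the sequence becomes constant, as in [6, 8], with no restriction on the choice of minimizers.

**Proposition 2.** *If the data span $\mathbb R^D$, then the sequence $\hat n_k$ is eventually constant.*

*Proof.* Some sign vector $\operatorname{Sign}(\tilde{\mathcal X}^\top n_l)$ recurs infinitely often. Whenever $b=n_{k+1}$ has this sign vector, $J(b-t\hat n_l)=J(b)-tJ_l$ for small $t>0$. Then (14) and (12) give $J_l\le\lambda\le J_k$. Since $J_k$ is non-increasing, $J_k=J_l$ for all $k\ge l$. The spanning assumption gives $J_l>0$, so (12) forces $\|n_{k+1}\|=1$ for $k\ge l$. Together with $\hat n_k^\top n_{k+1}=1$, this means $n_{k+1}=\hat n_k$. ∎

## 5. An Extremal Example

In this section we show that no smaller absolute constant can replace $\sqrt2$ in (11).

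**Proposition 3.** *For every $0<\kappa<\sqrt2$, there is a dataset with $D=2$, $d=1$ and $\kappa\gamma\epsilon_{\mathcal O}<c_d-\epsilon_{\mathcal X}$ for which no global solution of (3) is orthogonal to $\mathcal V$.*

*Proof.* Let $y(\alpha)=(\cos\alpha,\sin\alpha)$, $v=y(0)$, $q=y(\pi/2)$ and $\mathcal V=\operatorname{Span}(v)$. Fix $\rho$ with $\sqrt2\,\kappa<\rho<2$, and let $m$ be a large odd integer. The inliers are $N=\lfloor\rho m\rfloor$ copies of $v$. Then $c_1=1$, $\epsilon_{\mathcal X}=0$ and $a=N$.

Put $M=m^2$ and $\alpha_j=(j-\frac12)\pi/M$. The outliers are

$$o_j=y(\alpha_j+\pi/2)\quad(1\le j\le m),\qquad o_j=y(\alpha_j)\quad(m<j\le M).$$

Since $M$ is odd, they span distinct lines, none equal to $\mathcal V$. The data are therefore in general position in the sense of [7].

For a unit vector $b$, the function $\alpha\mapsto\operatorname{Sign}(b^\top y(\alpha))\,y(\alpha)$ has mean $\frac2\pi b=c_2b$ on $[0,\pi]$, and its total variation there is bounded independently of $b$. Comparing its Riemann sum with its integral gives, uniformly in $b$ and $m$,

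$$\sum_{j=1}^M\operatorname{Sign}(b^\top y(\alpha_j))\,y(\alpha_j)=Cb+O(1).$$

For $j\le m$, the points $y(\alpha_j)$ and $o_j$ lie within $\pi/m$ of $v$ and $q$ respectively. Hence

$$Mo_b-Cb=s\,q-s'v+O(1),\qquad s=\sum_{j\le m}\operatorname{Sign}(b^\top o_j),\quad s'=\sum_{j\le m}\operatorname{Sign}(b^\top y(\alpha_j)).$$

As $|s|,|s'|\le m$, we get $e\le\sqrt2\,m+O(1)$. So $\kappa e<a$ for large $m$, which is the required inequality.

On the sphere, $h(b)=b^\top(Mo_b-Cb)$. At $b=q$ we have $s=m$, so $h(q)=m+O(1)$. At $b=v$ we have $s'=m$, so $h(v)=-m+O(1)$. Thus

$$J(\pm q)-J(v)=2m-N+O(1)>0$$

for large $m$, and neither unit normal is a global solution. ∎

## 6. Conclusions

We proved the main theorem of DPCP by reading the uniformity parameter of the outliers as a Lipschitz constant. The circumradius condition and the general position assumption are unnecessary, and the remaining condition suffices with the optimal constant $\sqrt2$. The same estimate bounds the number of linear programs needed to reach a normal. We have not determined whether that bound, or the threshold (6) on the initial angle, is optimal.
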